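\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\overline{\mathbb P}_n}
\newcommand{\Eb}{\overline{\mathbb E}_n}
\newcommand{\R}{\mathbb R}
\newcommand{\mT}{\mathcal T}
\newcommand{\mE}{\mathcal E}
\newcommand{\mJ}{\mathcal J}
\newcommand{\mB}{\mathcal B}
\newcommand{\mC}{\mathcal C}
\newcommand{\mN}{\mathcal N}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ph}{\widehat\Psi}
\newcommand{\Pm}{\overline\Psi}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{\sf On the Shape and Centre of Semi-parametric Posteriors\\ for Bayesian Trees and Forests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
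Bernstein-von Mises (BvM) theorems for tree priors rely on a no-bias condition. We describe the posterior of a linear functional with weight $a$ without this condition, in fixed-design Gaussian regression with known variance and any fixed dimension $p$.
Our first two results concern typical truths: they hold when the truth is $f_0+ta$ with $t$ drawn uniformly from $[0,1]$.
Under any prior with a consistent posterior mean, the posterior variance averages to the efficiency bound, and intervals built from the posterior mean and standard deviation have at most nominal average coverage in the limit. This includes BART with a fixed number of trees when $f_0$ and $a$ are continuous.
Under any mixture of centred Gaussian priors, the posterior approaches a \emph{single} Gaussian with the efficient variance as soon as its components approach that variance, however many components there are and however large the bias. For continuous $f_0$ and $a$, we verify this condition for unmodified Bayesian CART on a grid and for BART with one additional fixed tree. No self-similarity or contraction rate is needed. For unmodified forests the condition is left open.
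Finally, for Bayesian CART on a grid and every $C^1$ truth with non-vanishing partial derivatives, we find the limiting side lengths of the leaves and the exact leading bias, of order $(\log n/n)^{2/(p+2)}$. When $p\ge2$, coverage then tends to zero for all $C^1$ weights outside a hyperplane.
\end{abstract}

\section{Introduction}

This paper asks what the posterior distribution of a linear functional looks like under tree and forest priors when no Bernstein-von Mises theorem is available. A BvM theorem makes three assertions: the posterior has the efficient \emph{width}, it has a Gaussian \emph{shape}, and its \emph{centre} is an efficient estimator. The three are normally proved together. We separate them, and find that the first two hold far more widely than the third.

In regular parametric models all three hold \cite{vdv}. With infinite-dimensional priors the centre can be biased \cite{cas}, and adaptive priors can produce a mixture of Gaussians with different centres \cite{rr}. The general remedy of Castillo and Rousseau \cite{cr} is to show that every relevant component of the mixture has negligible bias. Ro\v{c}kov\'a \cite{roc} carried this out for Bayesian CART \cite{cgm98} and Bayesian Additive Regression Trees (BART) \cite{cgm10}. Her theorems cover one covariate, with smoothness above $1/2$ and a self-similar truth, and several covariates when the weight is constant. Self-similarity serves there to obtain one Gaussian limit instead of a mixture. For non-constant weights and several covariates her no-bias condition is out of reach, and the form of the posterior is left undetermined.

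Later work has mostly removed the bias by changing the procedure. Castillo and Ro\v{c}kov\'a \cite{caro} prove BvM theorems for dyadic Bayesian CART with its first layers forced. Ray and van der Vaart \cite{rv} tailor the prior to the functional, while \cite{yiu} and \cite{bly} correct the posterior draws. Normal limits with a shifted centre are known to follow if a certain ratio of integrated likelihoods is asymptotically log-linear (see \cite{cr} and Remark 1 of \cite{rv}). For trees that ratio is a sum over exponentially many partitions, each with its own bias, and these biases may diverge on the $1/\sqrt n$ scale. Other recent routes to normal limits include Stein's method \cite{rosa} and central limit theorems for product priors in linear regression with weak signal \cite{ldm}.

We work in the model of \cite{roc},
\begin{equation}\label{model}
Y_i=f_0(x_i)+\varepsilon_i,\qquad \varepsilon_i\stackrel{iid}{\sim}\mN(0,1),\qquad 1\le i\le n,
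\end{equation}
with fixed $x_i\in[0,1]^p$ and fixed $p$. The functional and its efficient estimator are
\[
\Psi(f)=\frac1n\sum_{i=1}^n a(x_i)f(x_i),\qquad \Ph=\frac1n\sum_{i=1}^n a(x_i)Y_i .
\]
We say that a property holds for \emph{typical} truths if it holds in probability when $f_0$ is replaced by $f_0+ta$ with $t$ uniform on $[0,1]$. Our results are as follows.

\begin{enumerate}
\item[(a)] \emph{Width.} For any prior with a consistent posterior mean, the posterior variance, averaged over $t$, is asymptotically the efficiency bound (Theorem \ref{thm:width}). The posterior does not widen to reflect its own bias.
\item[(b)] \emph{Shape.} For any mixture of centred Gaussian priors, a finite-sample inequality bounds the average distance to a single Gaussian in terms of the variances of the components (Theorem \ref{thm:ineq}). Neither their number nor their biases enter. This is the main result. It gives asymptotic normality at typical continuous truths in every dimension, for Bayesian CART on a grid and for BART with one additional fixed tree (Theorem \ref{thm:shape}). Under a rate condition, the bias is moreover deterministic up to $o_P(n^{-1/2})$ (Theorem \ref{thm:calib}).
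\item[(c)] \emph{Centre.} For Bayesian CART on a grid we compute the leading term of the log marginal likelihood at every $C^1$ truth (Theorem \ref{thm:code}). If no partial derivative of the truth vanishes, this yields the exact leading bias (Theorem \ref{thm:bias}). For such truths the restriction to $p=1$ in \cite{roc} cannot be removed.
\end{enumerate}

The idea behind (a) and (b) comes from statistical mechanics, where averaging over an external field shows that the conjugate observable does not fluctuate \cite{gri,gg}. Here $t$ is the field, and the observable is the bias of a mixture component. Discarding a small set of truths is in the spirit of Le Cam's treatment of superefficiency \cite[Chapter 8]{vdv}. The deterministic optimisation behind (c) is familiar from high-resolution quantisation \cite{ger} and from anisotropic approximation on rectangles \cite{cm}. Posterior theory for trees \cite{rvdp,rs,jr} gives contraction rates, but not the constants that (c) requires.

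\subsection{Notation}
Functions are identified with their vectors of values at the design points. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_n=|\cdot|/\sqrt n$, $\phi$ for the standard normal density on $\R^n$ and $\Phi$ for the standard normal distribution function. Posterior expectation is $\E^\Pi$. Constants $C,c$ do not depend on $n$ and may change between lines. In all asymptotic statements, $\|f_0\|_n$ is bounded and $\|a\|_n$ is bounded away from zero and infinity.

\section{Rudiments}\label{sec:rud}

\begin{definition}
Put $f_t=f_0+ta$, and let $\E_t$ denote expectation when $Y=f_t+\varepsilon$. Let $\Pb$, with expectation $\Eb$, be the joint law of $(t,Y)$ when $t$ is uniform on $[0,1]$ and independent of $\varepsilon$.
\end{definition}

Convergence in $\Pb$-probability means convergence in probability uniformly over all $t$ outside a set whose Lebesgue measure tends to zero. This set may depend on $n$.

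For a prior $\Pi$, let $m(y)=\int\phi(y-f)\,d\Pi(f)$ be the marginal density of the data. Let $\bar f$ be the posterior mean and $\Pm=\Psi(\bar f)$. We measure centre and width by
\[
b(y)=\frac{\sqrt n\,(\Pm-\Ph)}{\|a\|_n},\qquad
\sigma^2(y)=\frac{n\Var(\Psi(f)\mid y)}{\|a\|_n^2}.
\]
Shape is measured by $\Delta(y)$, the total variation distance between $\mN(0,1)$ and the posterior law of $\sqrt n(\Psi(f)-\Pm)/\|a\|_n$. If $\Delta\to0$ and $b\to0$, the BvM theorem holds in total variation. We also use
\[
\Lambda(f_0)=\frac{m(f_0+\varepsilon)}{\phi(\varepsilon)},\qquad \mC_n(f_0)=-\E\log\Lambda(f_0).
\]
Thus $\mC_n(f_0)$ is the Kullback-Leibler divergence from the law of the data to $m$.

The next lemma is Tweedie's formula \cite{efr} along the line $y_t=y+ta$.

\begin{lemma}\label{lem:tw}
For every prior and every $y\in\R^n$,
\[
\frac{d}{dt}\log m(y_t)=n(\Pm-\Ph)(y_t),\qquad
\frac{d}{dt}\Pm(y_t)=\|a\|_n^2\,\sigma^2(y_t),\qquad
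\frac{d}{dt}\,b(y_t)=|a|\,\{\sigma^2(y_t)-1\}.
\]
\end{lemma}
\begin{proof}
The first identity follows by differentiating under the integral. The posterior at $y_t$ is the posterior at $y$ tilted by $e^{nt\Psi(f)}$, which gives the second. The third follows because $\Ph(y_t)$ has derivative $\|a\|_n^2$.
\end{proof}

\section{Tree and Forest Priors}\label{sec:priors}

\subsection{Partitions and Step Heights}
We use the tree prior of \cite{cgm98}. Fix $\alpha\in(0,1)$ and $\delta>0$. A node at depth $l\ge0$ that contains at least two distinct design points is split with probability $\alpha(1+l)^{-\delta}$. The direction is uniform among the coordinates that vary in the node. The cut is uniform among the gaps between consecutive distinct values of that coordinate in the node.

\emph{BART} is the sum of $T$ independent trees of this kind, with independent $\mN(0,s^2/T)$ step heights and $s>0$ fixed. \emph{Bayesian CART} is the case $T=1$. We write $\mT$ for a tree, $\mE$ for the ensemble, $\pi$ for their prior, and $K$ for the total number of leaves.

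\emph{Anchored BART} adds one independent tree whose partition is fixed. This partition consists of $k_n^p$ congruent cubes, with independent $\mN(0,s^2)$ heights, where $k_n\to\infty$ and $k_n^p=o(n)$. The growth of $k_n$ may be arbitrarily slow, and the anchor does not depend on $a$. It plays the role of the forced layers in \cite{caro}.

By the \emph{grid design} we mean that $n=\nu^p$ and the $x_i$ are the centres of the $\nu^p$ congruent subcubes of $[0,1]^p$. Cuts are then placed at multiples of $1/\nu$.

\subsection{Gaussian Mixtures and Their Defect}
A prior is a \emph{centred Gaussian mixture} if $f\mid\mE\sim\mN(0,\Sigma_\mE)$ for some latent variable $\mE$. All the priors above are of this form. Put $R_\mE=(I+\Sigma_\mE)^{-1}$. Given $\mE$ and the data $y$,
\begin{equation}\label{cond}
\frac{\sqrt n(\Psi(f)-\Ph)}{\|a\|_n}\sim\mN(b_\mE,\,1-\eta_\mE),\qquad
b_\mE=-\frac{a'R_\mE y}{|a|},\qquad \eta_\mE=\frac{a'R_\mE a}{|a|^2}.
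\end{equation}
We call $\eta(y)=\E^\Pi[\eta_\mE\mid y]\in[0,1]$ the \emph{defect}. It is the fraction of the efficient variance that the components lack, and it can be computed from posterior draws of $\mE$.

The defect is small when the ensemble can approximate $a$. Indeed,
\[
g'(I+XDX')^{-1}g=\min_\beta\{|g-X\beta|^2+\beta'D^{-1}\beta\}
\]
for any matrix $X$ and positive definite $D$. Suppose $\mE$ contains a tree $\mT$ with $K_\mT$ leaves of prior variance $\tau^2$, and let $g_\mT$ be the function that averages $g$ over these leaves. Then
\begin{equation}\label{var}
g'R_\mE\, g\le|g-g_\mT|^2+K_\mT\|g\|_\infty^2/\tau^2 .
\end{equation}

\section{The Width of the Posterior}

We begin with a result that needs no structure on the prior.

\begin{theorem}\label{thm:width}
Consider any sequence of priors such that $\Pm-\Psi(f_t)\to0$ in probability under the two truths $t=0$ and $t=1$. Then
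\[
\int_0^1\sigma^2(f_t+\varepsilon)\,dt\to1\quad\text{in probability},
\]
and for every $z>0$,
\[
\limsup_{n\to\infty}\ \Pb\Big(|\Pm-\Psi(f_t)|\le z\sqrt{\Var(\Psi(f)\mid Y)}\Big)\le2\Phi(z)-1 .
\]
This coverage converges to $2\Phi(z)-1$ if and only if $\sigma\to1$ and $b\to0$ in $\Pb$-probability. The hypothesis holds for BART with any fixed $T$ and any design when $f_0$ and $a$ are continuous.
\end{theorem}
\begin{proof}Section \ref{pf:width}.\end{proof}

One might hope that uncertainty about the trees inflates the posterior variance enough to absorb a bias. For typical truths, Theorem \ref{thm:width} rules this out.

\section{Collapsing the Gaussian Mixture}

\subsection{A Dimension-free Inequality}
The argument in \cite{roc} reduces the mixture \eqref{cond} to one Gaussian by requiring both $\eta_\mE\to0$ and $b_\mE\to0$. For typical truths, the first requirement is enough.

\begin{theorem}\label{thm:ineq}
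There is a universal constant $C$ such that, for every $n$, every centred Gaussian mixture prior and all $y,a\in\R^n$ with $a\ne0$,
\[
\int_0^1\Delta(y+ta)\,dt\le C\Big(1+\frac{|y|}{|a|}\Big)^{1/2}\Big(\int_0^1\eta(y+ta)\,dt\Big)^{1/4}.
\]
In particular, if $\eta(Y)\to0$ in $\Pb$-probability, then $\Delta(Y)\to0$ in $\Pb$-probability.
\end{theorem}
\begin{proof}Section \ref{pf:ineq}.\end{proof}

The reason is that Lemma \ref{lem:tw} fixes the average of the total posterior variance. If the variance within components already accounts for it, none is left for the variance between components. The biases $b_\mE$ may diverge, but under the posterior they must agree with one another up to $o(1)$.

\subsection{Asymptotic Normality in Every Dimension}

\begin{theorem}\label{thm:shape}
Let $p\ge1$ and let $a$ be continuous. Assume one of the following.
\begin{enumerate}
\item[(i)] The prior is Bayesian CART, the design is the grid, and $f_0$ is continuous.
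\item[(ii)] The prior is anchored BART with a fixed, growing or random number of trees, the design is arbitrary, and $f_0$ is bounded.
\end{enumerate}
Then, in $\Pb$-probability,
\[
\Big\|\,\Pi\big[\sqrt n(\Psi(f)-\Pm)\in\cdot\mid Y\big]-\mN(0,\|a\|_n^2)\Big\|_{TV}\to0 .
\]
\end{theorem}
\begin{proof}Section \ref{pf:shape}.\end{proof}

In these cases the posterior differs from its BvM limit only by a translation.

\begin{remark}\rm
The theorem applies on every unit interval of $t$, and hence to any absolutely continuous law for $t$. It therefore also holds when the truth is $f_0+W$, where $W$ is a continuous centred Gaussian process whose Cameron-Martin space contains $a$. Such a process can be written as $W'+ta$, with $t$ Gaussian and independent of $W'$.
\end{remark}

\begin{remark}\rm
The proof of (ii) uses nothing about the forest except that it is a centred Gaussian mixture. The forest may be replaced by a deep Gaussian process or by a neural network with a centred Gaussian output layer. The true errors enter only through $\|\varepsilon\|_n=O_P(1)$.
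\end{remark}

\subsection{Calibration Around a Deterministic Target}
The translation in Theorem \ref{thm:shape} may be random. Under a rate condition it is not, and the posterior then reproduces the sampling variability of its own mean.

\begin{theorem}\label{thm:calib}
Suppose that a sequence of centred Gaussian mixture priors satisfies
\begin{equation}\label{rate}
\sup_{t\in[0,1]}\E_t\|\bar f-f_t\|_n^2+\sup_{t\in[0,1]}\frac{\mC_n(f_t)}n+\Eb\,\eta(Y)=o(n^{-1/3}).
\end{equation}
Put $\beta_n(t)=\E_t\Pm-\Psi(f_t)$. Then, in $\Pb$-probability,
\[
\Big\|\,\Pi\big[\sqrt n\{\Psi(f)-\Ph-\beta_n(t)\}\in\cdot\mid Y\big]-\mN(0,\|a\|_n^2)\Big\|_{TV}\to0 .
\]
Hence equal-tailed credible intervals have asymptotically nominal $\Pb$-coverage for $\Psi(f_t)+\beta_n(t)$. Condition \eqref{rate} holds for Bayesian CART on the grid if $p\le3$, $f_0,a\in C^1([0,1]^p)$, and no partial derivative of any $f_t$, $t\in[0,1]$, has a zero.
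\end{theorem}
\begin{proof}Section \ref{pf:calib}.\end{proof}

\section{The Centre of Bayesian CART}

This section concerns a fixed truth, with no averaging over $t$. Put
\[
h=\Big(\frac{\log n}{n}\Big)^{1/(p+2)},\qquad
u_f=\Big(\frac{12}{p+2}\prod_{j=1}^p|\partial_jf|\Big)^{1/(p+2)},\qquad
\mJ(f)=\frac{p+2}{24}\int_{[0,1]^p}u_f^2 .
\]
Call $f\in C^1([0,1]^p)$ \emph{non-degenerate} if none of its partial derivatives has a zero. For a tree $\mT$, let $\ell_j(x)$ be the $j$th side length of the leaf containing $x$.

\begin{theorem}\label{thm:code}
Consider Bayesian CART on the grid, with $f_0\in C^1([0,1]^p)$. Then
\[
-\log\Lambda(f_0)=nh^2\{\mJ(f_0)+o_P(1)\}.
\]
If $f_0$ is non-degenerate, then for every $\theta>0$,
\[
\Pi\Big[\frac1n\sum_{i=1}^n\sum_{j=1}^p\Big(\frac{\ell_j(x_i)}h-\frac{u_{f_0}(x_i)}{|\partial_jf_0(x_i)|}\Big)^2>\theta\ \Big|\ Y\Big]\to0\quad\text{in probability.}
\]
\end{theorem}
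\begin{proof}Section \ref{pf:code}.\end{proof}

The posterior thus selects leaves across which $f_0$ changes by the same amount, $hu_{f_0}$, in every coordinate direction. Lemma \ref{lem:tw} suggests that the bias is governed by the derivative of $\mJ$,
\[
\mB(f_0,a)=\frac{d}{dt}\mJ(f_t)\Big|_{t=0}=\frac1{12}\int_{[0,1]^p}u_{f_0}^2\sum_{j=1}^p\frac{\partial_ja}{\partial_jf_0}.
\]

\begin{theorem}\label{thm:bias}
Consider Bayesian CART on the grid, with $f_0$ non-degenerate and $a\in C^1([0,1]^p)$. Then
\[
\Pm-\Ph=-h^2\{\mB(f_0,a)+o_P(1)\}.
\]
If $p=1$, the BvM theorem holds in total variation. If $p\ge2$, the posterior of $h^{-2}\{\Psi(f)-\Psi(f_0)\}$ concentrates at $-\mB(f_0,a)$. In that case, if $\mB(f_0,a)\ne0$, the coverage of equal-tailed credible intervals of any fixed level tends to zero.
\end{theorem}
\begin{proof}Section \ref{pf:bias}.\end{proof}

\begin{remark}\rm
The map $a\mapsto\mB(f_0,a)$ is linear and is positive at $a=f_0$, so it vanishes only on a hyperplane. This hyperplane contains the constant weights, which are those treated in \cite{roc} for $p>1$. For $p=2$ and $f_0=a=x_1+x_2$, the leading bias is $-\sqrt{\log n/(12n)}$. In two dimensions the BvM theorem therefore fails by a factor $\sqrt{\log n}$, which an analysis up to logarithmic factors cannot detect.
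\end{remark}

\section{Discussion}
For Bayesian CART on a grid with smooth non-degenerate truths, the results fit together as follows. In dimension one the BvM theorem holds. In dimensions two and three, credible intervals are typically exact, but for a displaced target. In every dimension the posterior is typically Gaussian with the efficient variance, and the leading term of its displacement is explicit.

Three questions remain open. First, for unmodified BART with $T\ge2$ we obtain the width and the coverage bound, but the Gaussian shape only under the condition that the defect vanishes. The span of several trees can be much smaller than the space of step functions on their common refinement, so our argument for one tree does not carry over. Second, we do not know whether exceptional truths really occur in Theorem \ref{thm:shape}. Third, we do not know whether the conclusion of Theorem \ref{thm:calib} holds for trees when $p\ge4$.

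\section{Appendix}

\subsection{A Risk Bound for BART}

\begin{lemma}\label{lem:risk}
Consider BART with fixed $T$, any design and $n\ge2$. Then $\sum_\mE\pi(\mE)e^{K}\le C$. Let $f_0$ have modulus of continuity $\omega$, let $k\ge1$ be an integer, and put $c_n=k^p\log n+n\,\omega(\sqrt p/k)^2$. Then
\[
\mC_n(f_0)\le Cc_n,\qquad \E_0\E^\Pi K\le Cc_n,\qquad \E_0\E^\Pi|f-f_0|^2\le Cc_n\log(e+n/c_n),
\]
where $C$ depends on $f_0$ only through a bound on $\|f_0\|_\infty$.
\end{lemma}

\begin{proof}
Choose $l_0$ such that the split probability is at most $1/(4e)$ at all depths $l\ge l_0$. By induction from the bottom of the tree, the number $K'$ of leaves below a node at such a depth satisfies $\E e^{K'}\le e+(2e)^2/(4e)=2e$. Hence $\sum_\mE\pi(\mE)e^K\le(2e)^{T2^{l_0}}$.

Let $\mE$ be an ensemble whose first tree partitions the design according to $k^p$ congruent cubes and whose other trees do not split. Then $\pi(\mE)\ge n^{-Ck^p}$, and $\Sigma_\mE$ has rank at most $k^p+T$ and trace $ns^2$. Keeping only this component of $m$ and using \eqref{var},
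\[
\mC_n(f_0)\le-\log\pi(\mE)+\tfrac12\log\det(I+\Sigma_\mE)+\tfrac12f_0'R_\mE f_0\le Cc_n .
\]

Write $\Lambda(f_0)=\sum_\mE\pi(\mE)\Lambda_\mE$, where each $\Lambda_\mE$ is a likelihood ratio with mean one. By Jensen's inequality, $\E^\Pi K\le\log\sum_\mE\pi(\mE)e^K\Lambda_\mE-\log\Lambda(f_0)$. A second application gives $\E_0\E^\Pi K\le C+\mC_n(f_0)$.

A tree is determined by its shape, its split directions and the number of design points in each leaf. So there are at most $(8p)^K\binom{Tn}{K}\le e^{C_1\psi(K)}$ ensembles with $K$ leaves, where $\psi(K)=K\log(eTn/K)\ge K$. Let $Q_\mE$ be the projection onto the span of $f_0$ and the leaf indicators. Then $\E e^{|Q_\mE\varepsilon|^2/4}\le2^{(K+1)/2}\le e^K$. Therefore
\[
S=\sum_\mE\exp\{|Q_\mE\varepsilon|^2/4-(C_1+2)\psi(K)\}
\]
has mean at most one, and $|Q_\mE\varepsilon|^2\le4(C_1+2)\psi(K)+4\log S$ for all $\mE$.

The divergence of the posterior from the prior is non-negative, so
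\[
\log\Lambda(f_0)\le\E^\Pi\big[\varepsilon'(f-f_0)-\tfrac12|f-f_0|^2\big]\le\E^\Pi\big[|Q_\mE\varepsilon|^2-\tfrac14|f-f_0|^2\big].
\]
Taking expectations gives $\E_0\E^\Pi|f-f_0|^2\le4\mC_n(f_0)+C\,\E_0\E^\Pi\psi(K)$. The claim follows because $\psi$ is concave and increasing on $(0,Tn]$.
\end{proof}

If $f_0$ and $a$ are continuous, letting $k\to\infty$ slowly gives
\begin{equation}\label{cons}
\sup_{t\in[0,1]}\Big\{\E_t\E^\Pi\big[\|f-f_t\|_n^2+K/n\big]+\mC_n(f_t)/n\Big\}\to0 .
\end{equation}
If they are Lipschitz, the choice $k=\lceil1/h\rceil$ shows that the left side is $O(h^2\log n)$.

\subsection{Proof of Theorem \ref{thm:width}}\label{pf:width}
By Lemma \ref{lem:tw},
\[
\int_0^1\sigma^2(f_t+\varepsilon)\,dt=\frac{\Pm(f_1+\varepsilon)-\Pm(f_0+\varepsilon)}{\|a\|_n^2}.
\]
This tends to one because $\Psi(f_1)-\Psi(f_0)=\|a\|_n^2$.

Let $Z=a'\varepsilon/|a|$ and $\varepsilon^\perp=\varepsilon-Za/|a|$. The coverage event is $|b(Y)+Z|\le z\sigma(Y)$, and
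\[
Y=f_0+\varepsilon^\perp+(t+Z/|a|)\,a .
\]
Given $\varepsilon$, the law of $t+Z/|a|$ is within $|Z|/|a|$ of the law of $t$ in total variation. So under $\Pb$ the law of $(Y,Z)$ is within $2/|a|\to0$ of the product of its marginals. The coverage is therefore $\Eb H(b,\sigma)+o(1)$, where
\[
H(b,\sigma)=\Phi(z\sigma-b)-\Phi(-z\sigma-b)\le G(\sigma^2),\qquad G(x)=2\Phi(z\sqrt x)-1 .
\]
The function $G$ is strictly concave. Hence $\Gamma(x)=G(1)+G'(1)(x-1)-G(x)$ is non-negative, and is bounded away from zero outside each neighbourhood of $1$. By the first part,
\[
\int_0^1G(\sigma^2)\,dt=G(1)-\int_0^1\Gamma(\sigma^2)\,dt+o_P(1).
\]
The left side is bounded, so the coverage bound follows. If the coverage converges to $G(1)$, then $\int\Gamma(\sigma^2)\,dt\to0$ in probability, so $\sigma\to1$. It then follows that $b\to0$, since $H(b,1)$ is strictly decreasing in $|b|$. The converse is immediate. The statement on BART follows from \eqref{cons}. \qed

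\subsection{Proof of Theorem \ref{thm:ineq}}\label{pf:ineq}
Let $V(y)$ be the posterior variance of $b_\mE$. By \eqref{cond}, $b=\E^\Pi b_\mE$ and $\sigma^2=1-\eta+V$. Lemma \ref{lem:tw} becomes
\begin{equation}\label{sumrule}
\frac1{|a|}\frac{d}{dt}\,b(y_t)=V(y_t)-\eta(y_t).
\end{equation}

For $\eta_\mE<1$, the $\mN(0,1)$ density is at least $\sqrt{1-\eta_\mE}$ times the $\mN(0,1-\eta_\mE)$ density. These two laws are therefore within $\eta_\mE$ in total variation, which is also true when $\eta_\mE=1$. Moreover $\mN(b_\mE-b,1)$ is within $|b_\mE-b|$ of $\mN(0,1)$. Averaging over $\mE$ gives
\begin{equation}\label{tv}
\Delta\le\eta+\sqrt V .
\end{equation}

Put $\rho=1+|y|/|a|$ and $\bar\eta=\int_0^1\eta(y_t)\,dt$. Since $0\preceq R_\mE\preceq I$, the Cauchy-Schwarz inequality gives $|b_\mE(y_t)|\le\sqrt{\eta_\mE}\,|y_t|$. Hence $|b(y_t)|/|a|\le\rho\sqrt{\eta(y_t)}$ for $t\in[0,1]$.

Let $\chi(t)=\{t(1-t)\}^{3/4}$. This function vanishes at $0$ and $1$, and satisfies $\chi'\in L^2$ and $1/\chi\in L^1$. Multiply \eqref{sumrule} by $\chi$ and integrate by parts:
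\[
\int_0^1\chi V\,dt=\int_0^1\chi\eta\,dt-\frac1{|a|}\int_0^1\chi'\,b\,dt\le\bar\eta+\rho\|\chi'\|_{L^2}\sqrt{\bar\eta}\le C\rho\sqrt{\bar\eta}.
\]
Consequently $\int\sqrt V\le(\int1/\chi)^{1/2}(\int\chi V)^{1/2}\le C\rho^{1/2}\bar\eta^{1/4}$. Together with \eqref{tv} and $\bar\eta\le1\le\rho$, this proves the inequality. For the last assertion take $y=f_0+\varepsilon$, for which $\rho=O_P(1)$, and use $0\le\Delta,\eta\le1$. \qed

\subsection{Proof of Theorem \ref{thm:shape}}\label{pf:shape}
By Theorem \ref{thm:ineq} it suffices to show $\Eb\,\eta(Y)\to0$.

In case (ii), apply \eqref{var} to the anchor. If $\omega_a$ is the modulus of continuity of $a$, then for every $\mE$,
\[
\|a\|_n^2\,\eta_\mE\le\omega_a(\sqrt p/k_n)^2+k_n^p\|a\|_\infty^2/(ns^2)\to0 .
\]

In case (i), by \eqref{var} and \eqref{cons} it suffices to show $\Eb\E^\Pi\|a-a_\mT\|_n^2\to0$. A \emph{line} is a set of $\nu$ design points that differ in only one coordinate. Fix $\kappa>0$. Divide each line into $k$ blocks of consecutive points, of sizes differing by at most one. Choose $k$ so that, for large $n$, the weight $a$ varies by at most $\kappa$ on the union of any two adjacent blocks. For large $n$ each block has at least $\nu/(2k)$ points.

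For $\theta>0$, call a line \emph{$t$-flat} if it has two blocks on which the means of $a$ differ by more than $\kappa$ and the means of $f_t$ differ by at most $\theta$. The latter difference is affine in $t$, with slope exceeding $\kappa$ in absolute value. So each line is $t$-flat for a set of $t$ of measure at most $2k^2\theta/\kappa$.

Let $f$ be constant on the leaves of $\mT$. Call a line \emph{unresolved} if some leaf meets it in a segment containing two points at which $a$ differs by more than $3\kappa$. The blocks of these two points are neither equal nor adjacent. The first and last of the blocks strictly between them lie in the segment, and their means of $a$ differ by more than $\kappa$. The function $f$ takes the same value on both. Thus either the line is $t$-flat, or the mean of $f-f_t$ on one of these blocks exceeds $\theta/2$ in absolute value. In the second case, the sum of $(f-f_t)^2$ along the line is at least $\nu\theta^2/(8k)$. In each direction, the fraction of such lines is at most $8k\|f-f_t\|_n^2/\theta^2$.

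The uniform law on the design points of a leaf is a product measure. By the Efron-Stein inequality, the variance of $a$ on a leaf is at most the sum over directions of its average variance along segments. The variance along a segment is at most $9\kappa^2$ unless its line is unresolved, and is always at most $\|a\|_\infty^2$. Therefore
\[
\Eb\E^\Pi\|a-a_\mT\|_n^2\le9p\kappa^2+p\|a\|_\infty^2\Big(\frac{2k^2\theta}\kappa+\frac{8k}{\theta^2}\,\Eb\E^\Pi\|f-f_t\|_n^2\Big).
\]
Let $n\to\infty$ using \eqref{cons}, then $\theta\to0$, and then $\kappa\to0$. \qed

\subsection{Proof of Theorem \ref{thm:calib}}\label{pf:calib}
Let $r_n^2$ be the larger of $n^{-1/2}$ and the left side of \eqref{rate}, so that $\sqrt n\,r_n^3\to0$. Put $F(t)=\log\Lambda(f_t)$ and $\gamma(t)=(\Pm-\Ph)(f_t+\varepsilon)$. Then $\E\gamma(t)=\beta_n(t)$. By Lemma \ref{lem:tw} and \eqref{sumrule},
\[
F'=n\gamma,\qquad \gamma'=\|a\|_n^2(V-\eta),\qquad |\gamma'|\le\gamma'+2\|a\|_n^2\,\eta .
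\]
With $\chi(t)=t^2(1-t)^2$, two integrations by parts give $\int\chi\gamma'=n^{-1}\int\chi''F$. Since $\E F(t)=-\mC_n(f_t)$, we obtain $\E\int\chi|\gamma'|\le Cr_n^2$.

The gradient of $F(t)$ in $\varepsilon$ is $\bar f-f_t$. The Gaussian Poincar\'e inequality therefore gives $\Var F(t)\le nr_n^2$. For $\lambda>0$,
\[
\Big|\gamma(t)-\frac{F(t+\lambda)-F(t)}{n\lambda}\Big|\le\int_t^{t+\lambda}|\gamma'| .
\]
Fix $\tau\in(0,1/2)$ and let $\lambda\le\tau/2$. Combining these bounds,
\[
\sqrt n\int_\tau^{1-\tau}\E|\gamma(t)-\beta_n(t)|\,dt\le C_\tau\lambda\sqrt n\,r_n^2+2r_n/\lambda .
\]
For $\lambda=(\sqrt n\,r_n)^{-1/2}$, which tends to zero, the right side is of order $(\sqrt n\,r_n^3)^{1/2}\to0$. As $\tau$ is arbitrary, $\sqrt n\{\Pm-\Ph-\beta_n(t)\}\to0$ in $\Pb$-probability. Theorem \ref{thm:ineq} now gives the normal limit. The coverage statement follows because $\sqrt n\{\Ph-\Psi(f_t)\}$ is exactly $\mN(0,\|a\|_n^2)$.

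For Bayesian CART, consider a leaf with sides $\ell_j$. The $j$th coordinate of its design points has variance $(\ell_j^2-\nu^{-2})/12$. The variance of $a$ on the leaf is at most $C\sum_j(\ell_j^2-\nu^{-2})$. The function $f_t$ is monotone in each coordinate, with slope bounded away from zero uniformly in $t$. Its variance on the leaf is thus at least $c\max_j(\ell_j^2-\nu^{-2})$. Hence $\|a-a_\mT\|_n^2\le C\|f-f_t\|_n^2$ whenever $f$ is constant on the leaves. By \eqref{var} and the Lipschitz case of \eqref{cons}, the left side of \eqref{rate} is $O(h^2\log n)$. This is $o(n^{-1/3})$ for $p\le3$. \qed

\subsection{Proof of Theorem \ref{thm:code}}\label{pf:code}
Write $L=\log n$, $N=nh^2=Lh^{-p}$ and $g_j=|\partial_jf_0|$. Note that $\nu h/L\to\infty$. A \emph{box} $\Omega$ is a product of intervals whose endpoints are multiples of $1/\nu$. It has sides $\ell=(\ell_1,\dots,\ell_p)$ and contains $n_\Omega$ design points. With a subscript $\Omega$ on $f_0$, $\varepsilon$ and $Y$ denoting the average over these points, put
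\[
D=\sum_{x_i\in\Omega}\{f_0(x_i)-f_{0,\Omega}\}^2,\qquad
X=\sum_{x_i\in\Omega}\varepsilon_i\{f_0(x_i)-f_{0,\Omega}\},\qquad
\xi=\sqrt{n_\Omega}\,\varepsilon_\Omega .
\]
Integrating out the step heights gives $\Lambda(f_0)=\sum_\mT\pi(\mT)\Lambda_\mT$, where $\Lambda_\mT=\prod_{\Omega\in\mT}\Lambda_\Omega$ and
\begin{equation}\label{leaf}
\Lambda_\Omega=W_\Omega\,e^{-D/2-X},\qquad
W_\Omega=(1+n_\Omega s^2)^{-1/2}\exp\Big\{\frac{\xi^2}2-\frac{n_\Omega Y_\Omega^2}{2(1+n_\Omega s^2)}\Big\}.
\end{equation}
The two factors of $\Lambda_\Omega$ are independent likelihood ratios, each with mean one.

For $v\in(0,\infty)^p$ define
\[
q_x(v)=\frac1{24}\sum_jg_j(x)^2v_j^2+\frac1{(p+2)\prod_jv_j}.
\]
Suppose $\ell/h$ lies in a fixed compact subset of $(0,\infty)^p$. Then $\frac12\log(1+n_\Omega s^2)=L/(p+2)+O(\log L)$ and $L=n_\Omega h^2/\prod_j(\ell_j/h)$. A first-order expansion of $f_0$ gives, uniformly over such boxes,
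\begin{equation}\label{local}
\frac D2+\frac L{p+2}=h^2\sum_{x_i\in\Omega}\{q_{x_i}(\ell/h)+o(1)\}.
\end{equation}
Put $q^*(x)=(p+2)u_{f_0}(x)^2/24$, so that $\int q^*=\mJ(f_0)$. Where all $g_j(x)>0$, the gradient of $q_x$ vanishes at $w(x)=(u_{f_0}(x)/g_j(x))_{j\le p}$, and $q_x(w(x))=q^*(x)$. Since $1/\prod_jv_j$ is convex,
\begin{equation}\label{convex}
q_x(v)\ge q^*(x)+\tfrac1{24}\min_jg_j(x)^2\,|v-w(x)|^2 .
\end{equation}

\subsubsection{A Lower Bound on the Marginal Likelihood}
Fix $\theta>0$. We can divide $[0,1]^p$ into finitely many congruent cubes $Q$ and choose $v^Q\in(0,\infty)^p$ such that
\[
\sum_Q\int_Qq_x(v^Q)\,dx\le\mJ(f_0)+\theta .
\]
To do so, replace each $g_j$ by $g_j+\zeta$ for small $\zeta>0$, take the cubes small, and let $v^Q$ be the resulting minimiser at the centre of $Q$.

Divide each $Q$ into congruent rectangles with sides $hv_j^Q(1+o(1))$. Realise this partition by a tree that first separates the cubes $Q$ and then always halves a number of slabs as evenly as possible. This tree has $K\asymp h^{-p}$ leaves and depth $O(L)$. Let $\mathfrak F$ be the set of trees with the same shape and split directions whose cuts are each within $h/L$ of these positions.

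A node with $k$ leaves below it has sides at most $Ckh$. Given its ancestors, it is split as required with probability at least $cL^{-\delta-1}/k$. A leaf stays unsplit with probability at least $1-\alpha$. Each level has at most $K/L^2$ nodes with $k>L^2$, so the sum of $\log k$ over all nodes is $O(K\log L)$. Hence $\log\pi(\mathfrak F)\ge-CK\log L=-o(N)$.

By Jensen's inequality, $\log\Lambda(f_0)$ is at least $\log\pi(\mathfrak F)$ plus the average of $\log\Lambda_\mT$ under $\pi(\cdot\mid\mathfrak F)$. By \eqref{leaf} and \eqref{local}, uniformly on $\mathfrak F$,
\[
\log\Lambda_\mT\ge-N\{\mJ(f_0)+\theta+o(1)\}-\sum_{\Omega\in\mT}X-\frac1{2s^2}\sum_{\Omega\in\mT}Y_\Omega^2 .
\]
The last two sums have expected absolute values $O(\sqrt N)$ and $O(K)$, so their averages are $o_P(N)$. As $\theta$ is arbitrary,
\begin{equation}\label{lower}
\log\Lambda(f_0)\ge-N\{\mJ(f_0)+o_P(1)\}.
\end{equation}

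\subsubsection{Charging the Leaves}
Fix $\zeta>0$ and let $G=\{x:\min_jg_j(x)\ge\zeta\}$. Let $n_G$ be the number of design points in $\Omega\cap G$. In this step and the next, $n$ is large and constants may depend on $\zeta$. For every box and every $j$,
\begin{equation}\label{Dlow}
D\ge c_1\,n_G\,(\ell_j^2-\nu^{-2}).
\end{equation}
To see this, choose $r>0$ such that $g_j\ge\zeta/2$ within distance $r$ of $G$. Consider a segment of $\Omega$ in direction $j$ that contains a design point of $G$. It has $k=\nu\ell_j$ points, and contains a run of $k'=\min(k,\lfloor r\nu\rfloor)$ points on which $f_0$ is monotone with slope at least $\zeta/2$ in absolute value. It contributes at least $\zeta^2k'(k'^2-1)/(48\nu^2)\ge c_1k(\ell_j^2-\nu^{-2})$ to $D$. Summing over these segments gives \eqref{Dlow}.

Let $\kappa=1/(2p+4)$. For constants $A_1\ge144$ and $A_2$ chosen below, assign each box a type and a charge $c(\Omega)$:
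\[
\begin{array}{lll}
\text{type}&\text{condition}&c(\Omega)\\ \hline
\text{tiny}&n_\Omega\le n^\kappa&1\\
\text{heavy}&n_\Omega>n^\kappa,\ D\ge A_1L&D/4\\
\text{thin}&n_\Omega>n^\kappa,\ D<A_1L,\ h^2n_G\le L/A_2&\kappa L/4\\
\text{regular}&n_\Omega>n^\kappa,\ D<A_1L,\ h^2n_G>L/A_2&D/2+L/(p+2)-\log L
\end{array}
\]
Types and charges do not depend on the noise. Put $c(\mT)=\sum_{\Omega\in\mT}c(\Omega)$, and note that $c(\mT)\ge K$. We claim that for some $c_0\in(0,1]$, uniformly in $\mT$,
\begin{equation}\label{charge}
\frac{c(\mT)}N\ge\frac1n\sum_{x_i\in G}\Big\{q^*(x_i)+c_0\Big|\frac{\ell(x_i)}h-w(x_i)\Big|^2\Big\}-o(1).
\end{equation}
Let $\underline c(\Omega)=h^2\sum_{x_i\in\Omega\cap G}\{q^*(x_i)+c_0|\ell/h-w(x_i)|^2\}$. It suffices to show $c(\Omega)\ge\underline c(\Omega)-o(n_\Omega h^2)$ uniformly over boxes. Since $q^*$ and $w$ are bounded on $G$, \eqref{Dlow} gives
\[
\underline c(\Omega)\le C_2(h^2n_G+c_0D),
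\]
with $C_2$ independent of $A_1$, $A_2$ and $c_0$. We treat the four types in turn.

\emph{Tiny.} Here $h^2n_G\le h^2n^\kappa\to0$ and $D\le Cn^{3\kappa}/\nu^2\to0$. So $\underline c(\Omega)\le1$.

\emph{Heavy.} If some side is at least $A_0h$, then $h^2n_G\le2D/(c_1A_0^2)$ by \eqref{Dlow}. Otherwise $h^2n_G\le A_0^pL\le A_0^pD/A_1$. Choose $A_0$ large, then $A_1$ large, and $c_0$ small. Then $\underline c(\Omega)\le D/4$.

\emph{Thin.} We have $\underline c(\Omega)\le C_2(1/A_2+c_0A_1)L\le\kappa L/4$ for $A_2$ large and $c_0$ small.

\emph{Regular.} By \eqref{Dlow} all sides are $O(h)$, and the volume is at least $h^p/A_2$. So $\ell/h$ lies in a fixed compact subset of $(0,\infty)^p$. For $c_0\le\zeta^2/24$, the required bound follows from \eqref{local} and \eqref{convex}.

This proves \eqref{charge}.

\subsubsection{Controlling the Noise}
We show that
\begin{equation}\label{upper}
\sum_\mT\pi(\mT)\,\Lambda_\mT\,e^{c(\mT)}\le e^{o_P(N)} .
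\end{equation}
There are at most $n^2$ boxes. So with probability tending to one, every box satisfies $|\xi|\le3\sqrt L$ and $|X|\le3\sqrt{LD}$. Put $W'_\Omega=W_\Omega\mathbf 1\{|\xi|\le3\sqrt L\}$. Integrating over $\xi$ in \eqref{leaf} gives $\E W'_\Omega\le3\sqrt L/(s\sqrt{n_\Omega})$.

For tiny, heavy, thin and regular boxes respectively, define $U_\Omega$ to be
\[
e\Lambda_\Omega,\qquad W_\Omega,\qquad n^{\kappa/4}W'_\Omega\,e^{-D/2-X},\qquad n^{1/(p+2)}W'_\Omega/L .
\]
In each case $\E U_\Omega\le e$. For regular boxes this uses $n_\Omega\ge n^{2/(p+2)}/A_2$. On the event above, heavy boxes have $|X|\le D/4$. Hence $\Lambda_\Omega e^{c(\Omega)}\le U_\Omega$ for the first three types, and $\Lambda_\Omega e^{c(\Omega)}\le U_\Omega e^{|X|}$ for regular boxes. The variables $U_\Omega$ of disjoint boxes are independent, so Lemma \ref{lem:risk} gives
\[
\E\sum_\mT\pi(\mT)\prod_{\Omega\in\mT}U_\Omega\le\sum_\mT\pi(\mT)e^K\le C .
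\]

It remains to show that the sum of $|X|$ over the regular leaves is $o_P(N)$, uniformly in $\mT$. Choose $O(h^{-p})$ overlapping boxes $Q$ with sides $O(h)$ such that every regular box lies in one of them. Each $Q$ contains $O(1)$ regular leaves of any one tree. For $\Omega\subset Q$ and a fixed point $x_Q\in Q$,
\[
X=\sum_{x_i\in\Omega}\varepsilon_i\{f_0(x_i)-f_0(x_Q)\}-\{f_{0,\Omega}-f_0(x_Q)\}\sum_{x_i\in\Omega}\varepsilon_i .
\]
Both expressions in braces are $O(h)$. A sum over $\Omega$ is a signed combination of $2^p$ partial sums starting from one corner of $Q$. We use Wichura's inequality \cite{wic}: for a $p$-dimensional array of independent centred variables, the expected maximal squared partial sum is at most $4^p$ times the total variance. It yields $\E\max_{\Omega\subset Q}X^2\le Cnh^{p+2}=CL$. The maximum over $\mT$ of the sum in question therefore has expectation $O(h^{-p}\sqrt L)=o(N)$. This proves \eqref{upper}.

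\subsubsection{Conclusion}
Outside $G$ we have $q^*\le C\zeta^{2/(p+2)}$, with $C$ independent of $\zeta$. So \eqref{charge} and \eqref{upper} give
\[
\log\Lambda(f_0)\le-N\{\mJ(f_0)-C\zeta^{2/(p+2)}+o_P(1)\}.
\]
As $\zeta$ is arbitrary, this and \eqref{lower} prove the first assertion.

If $f_0$ is non-degenerate, take $\zeta$ so small that $G=[0,1]^p$. Dividing \eqref{upper} by $\Lambda(f_0)$ and using \eqref{lower}, we find for every $\theta>0$ that
\begin{equation}\label{post}
\Pi\big[c(\mT)>N\{\mJ(f_0)+\theta\}\mid Y\big]\le e^{-\theta N+o_P(N)} .
\end{equation}
The second assertion now follows from \eqref{charge}. \qed

\subsection{Proof of Theorem \ref{thm:bias}}\label{pf:bias}
Put $B_\mT=-a'R_\mT Y$ and $d_\mT=a'R_\mT a$. By \eqref{cond}, given $\mT$ and $Y$, the variable $\Psi(f)-\Ph$ is normal with mean $B_\mT/n$ and variance $(|a|^2-d_\mT)/n^2$.

Apply \eqref{post} with $\theta=1$. Together with \eqref{charge} and $K\le c(\mT)$, it shows that $K\le CN$ and $\sum_i|\ell(x_i)|^2\le CN$ outside a set of posterior mass $e^{-N+o_P(N)}$. Since $a$ is Lipschitz, \eqref{var} then gives $d_\mT\le CN$.

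For each fixed $t\in\R$, the Gaussian form of the components gives
\[
\E^\Pi\exp\{tB_\mT-t^2d_\mT/2\}=\frac{m(Y+ta)}{m(Y)}=\frac{\Lambda(f_t)}{\Lambda(f_0)}
=\exp\big[-N\{\mJ(f_t)-\mJ(f_0)+o_P(1)\}\big].
\]
The last step is Theorem \ref{thm:code}, applied to $f_0$ and to $f_t$. By non-degeneracy, $\mJ(f_t)-\mJ(f_0)=t\mB(f_0,a)+O(t^2)$ as $t\to0$. Apply Markov's inequality with $t$ and with $-t$, for small $t>0$. It shows that
\[
|B_\mT/N+\mB(f_0,a)|\le Ct+o_P(1)
\]
outside a set of posterior mass $2e^{-t^2N}+e^{-N+o_P(N)}$. On this exceptional set $|B_\mT|\le|a||Y|=O_P(n)$, so it contributes $o_P(1)$ to $\E^\Pi B_\mT$. As $t$ is arbitrary and $N/n=h^2$, the expansion of $\Pm-\Ph$ follows.

If $p=1$, then $N=o(\sqrt n)$. So $b_\mT$ and $\eta_\mT$ tend to zero in posterior probability, and \eqref{cond} gives the BvM theorem in total variation. If $p\ge2$, then $n^{-1/2}=o(h^2)$. Both the conditional Gaussian fluctuation and $\Ph-\Psi(f_0)$ are then negligible on the scale $h^2$. The posterior of $h^{-2}\{\Psi(f)-\Psi(f_0)\}$ therefore concentrates at $-\mB(f_0,a)$, and each of its quantiles converges to this value. \qed

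\end{document}
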